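\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\lo}{\underline{a}}
\newcommand{\hi}{\overline{a}}
\newcommand{\rk}{\operatorname{rk}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{All Equilibria of the Competitive Data Market,\\
and Exactly When They Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aggregator who cannot observe the effort behind a data point can pay for it
according to its agreement with the other data. Westenbroek, Dong, Ratliff and
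Sastry studied the game in which several aggregators offer such contracts to the
same sources. They found a polytope of generalized Nash equilibria with a common
effort profile, and stated that there are no others.

In this paper, we determine the entire equilibrium set, and show that it is much
larger. With $N$ sources and $M\geq2$ aggregators, the equilibrium incentives form
an explicit family of dimension $N(M-1)$, over which every source's effort and the
price of anarchy are unbounded. Equilibria exist exactly when a convex program has
value less than one. This can happen when the earlier spectral condition fails by
an arbitrarily large factor. The criterion extends to markets that mix bounded and
unbounded effort. For linear regression, some choice of linear unbiased estimators
admits an equilibrium exactly when, after any one source is removed, $M$ disjoint
groups of sources each identify the model. In particular, a model with $d$
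parameters needs $Md+1$ sources, and this is sharp.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{irms} that build statistical models often buy measurements from
parties they cannot supervise. Accuracy is costly to the seller and invisible to
the buyer, so the payment has to be computed from the measurements themselves. For
a single buyer, Cai, Daskalakis and Papadimitriou~\cite{cai} solved this problem
with a fixed fee, reduced in proportion to the squared distance between a report
and its prediction from the other reports.

A measurement can be sold many times, however, and effort purchased by one buyer
benefits all of them. Westenbroek, Dong, Ratliff and Sastry~\cite{wdrs} modeled the
resulting competition as a generalized Nash (GN) equilibrium problem. Their main
theorem, \cite[Theorem~1]{wdrs}, concerns unbounded effort. It says that the number
of equilibria is zero or infinite, and that all equilibria share the same penalty
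coefficients and efforts, differing only in who pays. Its proof concludes that
equilibria exist exactly when a coupling matrix $\Xi$ has spectral radius
$\rho(\Xi)<1$.

Our contribution is a complete solution of this game, which both extends and
corrects that theorem. The profiles found in~\cite{wdrs} are equilibria, and the
zero-or-infinity dichotomy is true. But the uniqueness of the coefficients and
efforts fails in \emph{every} market that satisfies its hypotheses and has an
equilibrium, and $\rho(\Xi)<1$ is not necessary for existence. The missing
equilibria are those in which the rule against negative expected payments restrains
an aggregator. We give a formula for all equilibria and an exact, convex existence
criterion. We then settle existence for a mixture of bounded and unbounded effort
spaces, a case set aside in~\cite{wdrs}, and identify the regression designs that
can support $M$ competing buyers.

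We proceed as follows. Section~\ref{sec:lit} reviews earlier work, and
Section~\ref{sec:model} recalls the model. Section~\ref{sec:gne} characterizes the
equilibria and draws the consequences for efficiency and for regression.
Section~\ref{sec:partial} treats sources that sell to only some aggregators, and
Section~\ref{sec:end} concludes.

\section{Related Literature}
\label{sec:lit}

Work on data markets with several buyers falls into two groups for our purposes.
The first uses the contracts of~\cite{cai}. The game studied here was introduced
in~\cite{cdc} for exponential effort-to-variance functions and generalized
in~\cite{wdrs}. Wadhwa and Dong~\cite{wadhwa} consider a broader class of
contracts, with all constraints shared among the buyers, and argue that variational
and normalized equilibria do not resolve the ambiguity over who pays. Their
analysis holds the incentive coefficients fixed. It does not determine which
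coefficients occur, or when an equilibrium exists. To our knowledge, the results
of~\cite{wdrs} have remained the best available on both questions.

The second group changes the market. A broker mediates between buyers and
contributors in~\cite{chen}, buyers impose externalities on one another
in~\cite{hossain}, and sellers compete in prices in~\cite{chaudhury}, where
equilibria can also fail to exist. These results do not cover competing
leave-one-out contracts.

Several of our tools are borrowed. Describing GN equilibria by giving each player
its own multipliers for a shared constraint goes back to Rosen~\cite{rosen}, and is
developed in~\cite{nabetani,schiro,pustilnik}. Lemma~\ref{lem:kkt} is an instance
of that method. In general it leaves a nonconvex complementarity system. Our main
step is a change of variables that solves the system explicitly. Convexity then
comes from Kingman's theorem~\cite{kingman}. The regression result uses Edmonds'
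base packing theorem~\cite{edmonds} and a reweighting argument in the style of
Barthe~\cite{barthe} and Forster~\cite{forster}; see also~\cite{cohen}.

\section{Data Market Preliminaries}
\label{sec:model}

We use the model of~\cite{wdrs}. The sources are $\Sc=\{1,\dots,N\}$ and the
aggregators are $\Bc=\{1,\dots,M\}$, with $M\geq2$. Inequalities between vectors,
including strict ones, hold in every coordinate. Table~\ref{tab:notation} collects
the notation.

\subsection{Strategic Data Sources}

Source $s$ privately chooses an effort $e_s\in\Ec_s$ and produces
$y_s=f(x_s)+\epsilon_s$ at a known query $x_s$. The errors are independent, with
mean zero and variance $v_s(e_s)=\sigma_s^2(e_s)$. Each source maximizes its
expected total payment minus its effort.

\begin{assumption}
\label{ass:sigma}
Each $\Ec_s$ is $[0,\infty)$ or $[0,e_s^{\max}]$ with $0<e_s^{\max}<\infty$. The
function $\sigma_s:\Ec_s\to\R_{\geq0}$ is strictly decreasing, convex and $C^2$. In
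the bounded case $v_s'(e_s^{\max})<0$.
\end{assumption}

The last condition says that a finite incentive induces maximal effort, as is
implicit in~\cite{wdrs}. The assumption gives $v_s'<0<v_s''$, and $v_s'(e)\to0$ as
$e\to\infty$ in the unbounded case. Thus $e\mapsto-1/v_s'(e)$ is an increasing
homeomorphism from $\Ec_s$ onto an interval $\mathcal{A}_s$ with endpoints
$\lo_s>0$ and $\hi_s$, where $\hi_s=\infty$ exactly when $\Ec_s$ is unbounded. We
write $\mu_s$ for its inverse, so $\mu_s(\lo_s)=0$.

\subsection{Aggregators and Payment Contracts}

Aggregator $b$ has a fixed estimator, and pays source $s$ the amount
\[
c_s^b-a_s^b\big(y_s-\hat f^b_{-s}(x_s)\big)^2,
\]
where $\hat f^b_{-s}$ is its estimate without the data of $s$. We call $a_s^b$ a
\emph{slope} and $A_s=\sum_b a_s^b$ the \emph{total slope}. The estimators are
separable: the mean squared error of $\hat f^b_{-s}(x_s)$ is
$\sum_{l\neq s}\xi^b_{s,l}v_l(e_l)$, for constants $\xi^b_{s,l}\geq0$. Source $s$
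therefore minimizes $A_sv_s(e_s)+e_s$, and for $A_s\in\mathcal{A}_s$ its dominant
strategy is $e_s=\mu_s(A_s)$. Writing $t_s=v_s(\mu_s(A_s))$ for the induced
variance, the expected payment is
\begin{equation}
\label{eq:pay}
p_s^b=c_s^b-a_s^b\Big(t_s+\sum_{l\neq s}\xi^b_{s,l}t_l\Big).
\end{equation}
For given slopes $a$, specifying $c$ is the same as specifying $p$.

The estimation error of $b$ is $\sum_s\beta_s^bt_s$, with $\beta_s^b\geq0$. Its
\emph{demand} for source $s$ is
$\gamma_s^b=(\beta_s^b-\sum_{j\neq b}\zeta_j^b\beta_s^j)/\eta^b$, where
$\zeta_j^b\in[0,1]$ measures rivalry and $\eta^b>0$ converts money into loss. Put
$\Gamma_s=\sum_b\gamma_s^b$. Given the parameters $(c^j,a^j)_{j\neq b}$ of the
others, aggregator $b$ solves
\begin{equation}
\label{eq:opt}
\begin{aligned}
\min_{c^b,a^b}\quad&\sum_{s}\big(\gamma_s^bt_s+p_s^b\big)\\
\text{s.t.}\quad&\sum_jp_s^j\geq\mu_s(A_s),\quad p_s^b\geq0,\quad
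A_s\in\mathcal{A}_s,\quad a_s^b\geq0\qquad(s\in\Sc).
\end{aligned}
\end{equation}
The first constraint is individual rationality (IR).

\subsection{Reformulation in Terms of Shares}

The analysis in~\cite{wdrs} rests on the system $a=\gamma+\Xi a$, where
\[
(\Xi a)_s^b=\sum_{j\neq b}\sum_{l\neq s}\xi^j_{l,s}a_l^j .
\]
We work instead with the \emph{shares} $\alpha_s^b=a_s^b/A_s$. Let $\Delta$ be the
set of positive arrays $\alpha$ with $\sum_b\alpha_s^b=1$ for every $s$. The
coordinates $\theta_s^b=\log(\alpha_s^b/\alpha_s^M)$, $b<M$, identify $\Delta$ with
$\R^{N(M-1)}$.

\begin{definition}
For $\alpha\in\Delta$, let $K^b(\alpha)$ be the $N\times N$ matrix with zero
diagonal and
\begin{equation}
\label{eq:K}
K^b_{s,l}(\alpha)=\sum_{j\neq b}\frac{\alpha_l^j}{\alpha_l^b}\,\xi^j_{l,s}
\qquad(l\neq s).
\end{equation}
Define
\[
\rho^*=\inf_{\alpha\in\Delta}\max_{b}\rho\big(K^b(\alpha)\big),\qquad
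\Omega=\Big\{\alpha\in\Delta:\max_b\rho\big(K^b(\alpha)\big)<1\Big\}.
\]
\end{definition}

Each entry of $K^b$ is a non-negative combination of exponentials of linear
functions of $\theta$, so it is log-convex or identically zero. By
Fact~\ref{fact:kingman} in the Appendix, $\max_b\rho(K^b)$ is a convex function of
$\theta$. Hence $\rho^*$ is the value of an unconstrained convex program, and
$\Omega$ is open and convex in these coordinates.

\begin{table}[h]
\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
$a_s^b,\ A_s,\ \alpha_s^b$ & slope, total slope, and share\\
$c_s^b,\ p_s^b$ & fixed fee and expected payment\\
$\mu_s,\ t_s$ & induced effort map and induced variance\\
$\lo_s,\ \hi_s$ & endpoints of the admissible range of $A_s$\\
$\gamma_s^b,\ \Gamma_s$ & demand and total demand\\
$\xi_{s,l}^b$ & weight of $t_l$ in the error of $b$'s prediction at $x_s$\\
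$K^b,\ \rho^*,\ \Omega$ & coupling matrix, existence index, and sustainable shares\\
\hline
\end{tabular}
\end{table}

\section{Generalized Nash Equilibria in the Data Market}
\label{sec:gne}

A profile $(c,a)$ is \emph{feasible} if it satisfies the constraints
of~\eqref{eq:opt} for all $b$. It is a \emph{GN equilibrium} if each $(c^b,a^b)$
solves~\eqref{eq:opt}. We begin with optimality conditions that are necessary and
sufficient for all effort spaces and for demands of any sign.

\begin{lemma}
\label{lem:kkt}
A feasible profile is a GN equilibrium if and only if every IR constraint binds and
there is $\lambda\in[0,1]^{N\times M}$ such that the residuals
\begin{equation}
\label{eq:res}
r_s^b=\lambda_s^ba_s^b-\gamma_s^b
-\sum_{l\neq s}\lambda_l^b\sum_{j\neq b}a_l^j\xi^j_{l,s}
\end{equation}
satisfy the following for all $s$ and $b$:
\begin{itemize}
\item[] \textup{(K1)} $\lambda_s^b=1$ if $p_s^b>0$;
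\item[] \textup{(K2)} $r_s^b\geq0$ if $A_s<\hi_s$;
\item[] \textup{(K3)} $r_s^b\leq0$ if $A_s>\lo_s$ and $a_s^b>0$.
\end{itemize}
\end{lemma}

\begin{proof}
If IR is slack at $s$, some $p_s^b$ is positive and $b$ gains by lowering $c_s^b$;
this is \cite[Lemma~2]{wdrs}. Assume from now on that every IR constraint binds.

Fix $b$ and the contracts of the others. Each $t_s$ is a continuous, strictly
decreasing function of $a_s^b$, so we may let $b$ choose $t$ from a product of
intervals. The effort of $s$ is $\psi_s(t_s)$, where $\psi_s=v_s^{-1}$ is convex and
$C^1$, with $\psi_s'(t_s)=-A_s$. The part of this effort that the others leave
unpaid is
\[
R_s(t)=\psi_s(t_s)+\sum_{j\neq b}
\Big[a_s^j\Big(t_s+\sum_{l\neq s}\xi^j_{s,l}t_l\Big)-c_s^j\Big].
\]
For given $t$, the cheapest admissible fees give $p_s^b=\max\{0,R_s(t)\}$. At our
profile $R_s=p_s^b\geq0$, so the fees are already the cheapest. Thus $b$ is playing
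a best response exactly when $t$ minimizes the convex function
\[
\Phi(t)=\sum_s\gamma_s^bt_s+\sum_s\max\{0,R_s(t)\}.
\]

Extend each $\psi_s$ along its tangents past any endpoints that belong to its
domain, so that $\Phi$ is finite and convex near $t$. By the sum and maximum rules,
its subgradients at $t$ are the vectors $\gamma^b+\sum_l\lambda_l^b\nabla R_l(t)$
with $\lambda^b\in[0,1]^N$ satisfying (K1). Since
$\partial R_s/\partial t_s=-A_s+\sum_{j\neq b}a_s^j=-a_s^b$, such a vector equals
$-r^b$.

The point $t$ is a minimizer exactly when some subgradient is non-positive in every
coordinate that can be lowered, and non-negative in every coordinate that can be
raised. Aggregator $b$ can lower $t_s$ exactly when $A_s<\hi_s$. It can raise $t_s$
exactly when $A_s>\lo_s$ and $a_s^b>0$. This gives (K2) and (K3).
\end{proof}

The residuals are bilinear in $(\lambda,a)$. But when the slopes are positive, the
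substitution $w_s^b=\lambda_s^ba_s^b$ turns~\eqref{eq:res} into
\begin{equation}
\label{eq:linear}
r^b=w^b-\gamma^b-K^b(\alpha)w^b .
\end{equation}
Once the shares are fixed, there is one linear system for each aggregator, and the
total slopes do not appear in it.

\subsection{Unbounded Effort Spaces}

For $\alpha\in\Omega$, define
\begin{equation}
\label{eq:formula}
w^b(\alpha)=\big(I-K^b(\alpha)\big)^{-1}\gamma^b,\qquad
A_s(\alpha)=\max_b\frac{w_s^b(\alpha)}{\alpha_s^b},
\end{equation}
and let $\Pc_s(\alpha)$ be the set of aggregators that attain the maximum.

\begin{theorem}
\label{thm:main}
Suppose that $\Ec_s=[0,\infty)$, $\Gamma_s\geq\lo_s$ and $\gamma_s^b>0$ for all $s$
and $b$. A GN equilibrium exists if and only if $\rho^*<1$. In that case the
following statements hold.
\begin{enumerate}
\item A profile is a GN equilibrium if and only if, for some $\alpha\in\Omega$ and
all $s$ and $b$,
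\[
a_s^b=\alpha_s^bA_s(\alpha),\qquad p_s^b\geq0,\qquad
\sum_jp_s^j=\mu_s\big(A_s(\alpha)\big),\qquad
p_s^b=0\ \text{ if }b\notin\Pc_s(\alpha).
\]
\item The set of equilibrium slope profiles is homeomorphic to $\R^{N(M-1)}$.
\item For each source, the set of its equilibrium efforts is an interval that is
unbounded above.
\end{enumerate}
\end{theorem}

We first compare this with \cite[Theorem~1]{wdrs}, whose hypotheses are the same.
The proof there sets aside the constraint $p_s^b\geq0$, solves the remaining
problem, and checks that the solution is feasible. This produces equilibria but
does not rule out others, since it amounts to taking $\lambda\equiv1$. The polytope
found there is the part of our family on which $\Pc_s(\alpha)=\Bc$ for every $s$.

Elsewhere in the family, some aggregator pays a source nothing in expectation and
sits at a kink of its loss. A smaller slope would give it worse data without
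reducing that payment, while a larger one would oblige it to start paying. By
part~1, only the aggregators with the largest value of $w_s^b/\alpha_s^b$ can pay
source $s$. This resembles voluntary provision of a public good with quasilinear
utilities, where only those who value the good most contribute~\cite{varian}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the equivalence in part~1 without assuming $\rho^*<1$. The existence
criterion follows, because $\Omega\neq\emptyset$ exactly when $\rho^*<1$. For
$\alpha\in\Omega$, Fact~\ref{fact:pf} gives $w^b(\alpha)\geq\gamma^b$. A maximum is
at least an average weighted by $\alpha_s$, so
\begin{equation}
\label{eq:lower}
A_s(\alpha)\geq\sum_bw_s^b(\alpha)\geq\Gamma_s\geq\lo_s .
\end{equation}

A profile of the stated form is therefore feasible, with binding IR constraints.
Put $\lambda_s^b=w_s^b(\alpha)/a_s^b$. This number lies in $(0,1]$, and equals one
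exactly when $b\in\Pc_s(\alpha)$. So (K1) holds, and $r=0$ by~\eqref{eq:linear}. By
Lemma~\ref{lem:kkt}, the profile is an equilibrium.

Conversely, take an equilibrium with multipliers $\lambda$, and put
$w_s^b=\lambda_s^ba_s^b$. By (K2) we have $r\geq0$, so
$a_s^b\geq w_s^b\geq\gamma_s^b+r_s^b>0$. Thus the shares $\alpha$ lie in $\Delta$.
If some $r_s^b$ were positive, summing over aggregators would give
$A_s>\Gamma_s\geq\lo_s$, contrary to (K3). Hence $r=0$. By~\eqref{eq:linear} and
Fact~\ref{fact:pf}, we get $\alpha\in\Omega$ and $w^b=w^b(\alpha)$.

Now $\lambda\leq1$ gives $A_s\geq A_s(\alpha)$. If this inequality were strict, then
$\lambda_s^b<1$ for all $b$, and nobody would pay $s$. Yet $\mu_s(A_s)>0$
by~\eqref{eq:lower}, which violates IR. So $A_s=A_s(\alpha)$, and (K1) confines the
payments to $\Pc_s(\alpha)$. This proves part~1.

The map $\alpha\mapsto(\alpha_s^bA_s(\alpha))_{s,b}$ is continuous on $\Omega$, and
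taking shares is a continuous inverse. A non-empty open convex subset of
$\R^{N(M-1)}$ is homeomorphic to the whole space. This proves part~2.

For part~3, fix $s$. Its equilibrium efforts are the image of the connected set
$\Omega$ under the continuous map $\mu_s(A_s(\cdot))$, so they form an interval.
Suppose that it is bounded. Then $A_s(\cdot)\leq C$ on $\Omega$ for some $C$, and so
$w_s^b(\cdot)\leq C$ for all $b$.

Start from any point of $\Omega$, and let $\alpha(\tau)$ be obtained by adding
$\tau\geq0$ to $\theta_s^1$. Then $\alpha(\tau)\in\Omega$ exactly on an interval
$[0,\tau_0)$. On that interval $\alpha_s^M(\tau)\geq\gamma_s^M/C$, whereas
$\alpha_s^M(\tau)\to0$ as $\tau\to\infty$. Hence $\tau_0<\infty$. Only column $s$ of
$K^b$ varies with $\tau$. Writing $-s$ for the other indices, we have
\[
w^b_{-s}=\big(I-K^b_{-s,-s}\big)^{-1}\big(\gamma^b_{-s}+K^b_{-s,s}\,w_s^b\big),
\]
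where $K^b_{-s,-s}$ is constant and has spectral radius less than one. So each $w^b$
stays bounded as $\tau\uparrow\tau_0$. A limit point is a non-negative solution of
$w=\gamma^b+K^b(\alpha(\tau_0))w$. Fact~\ref{fact:pf} then gives
$\alpha(\tau_0)\in\Omega$, a contradiction.
\end{proof}

\begin{example}
\label{ex:mean}
Let two aggregators estimate a constant from three sources by the sample mean, so
that $\xi^b_{s,l}=1/4$. Take $v_s(e)=\exp(-e)$ and $\gamma_s^b=1$. Then $\lo_s=1$ and
$\mu_s=\log$. The system $a=\gamma+\Xi a$ gives $a_s^1=a_s^2=2$. However, for every
$k\geq2$,
\[
a_s^1=1+k/2,\qquad a_s^2=k,\qquad p_s^1=e_s=\log(1+3k/2),\qquad p_s^2=0
\]
is an equilibrium. Indeed, $r=0$ for $\lambda_s^1=1$ and $\lambda_s^2=4/(3k-2)$.
\end{example}

We next compare the two existence conditions. Let $X_b$ be the matrix with zero
diagonal and off-diagonal entries $\xi^b_{s,l}$.

\begin{proposition}
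We always have $\rho^*\leq\rho(\Xi)$. If $X_b=X$ for all $b$, then
$\rho^*=\rho(\Xi)=(M-1)\rho(X)$.
\end{proposition}

\begin{proof}
For $\kappa>\rho(\Xi)$, Fact~\ref{fact:pf} gives $a>0$ with $\Xi a<\kappa a$. The
shares of $a$ satisfy $K^b(\alpha)a^b=(\Xi a)^b<\kappa a^b$, so $\rho^*<\kappa$.

If $X_b=X$ for all $b$, the convex function $\max_b\rho(K^b)$ is invariant under
permutations of $\Bc$, which act linearly on $\theta$. Averaging over them shows
that equal shares minimize it. There $K^b=(M-1)X^\top$. Finally,
$\Xi=(\mathbf{1}\mathbf{1}^\top-I_M)\otimes X^\top$ has spectral radius
$(M-1)\rho(X)$.
\end{proof}

The earlier condition is thus the right one for identical estimators. With
different estimators it can be arbitrarily far from necessary.

\begin{example}
Let $f$ be constant, and let the queries be $-1,0,1,m$, with $m\geq5$. Aggregator~1
uses the sample mean, and aggregator~2 fits a line by least squares. The hypotheses
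of Theorem~\ref{thm:main} hold if effort is unbounded, the errors are averaged over
the four queries, $\zeta=0$, and the $\eta^b$ are small.

The off-diagonal entries of $X_1$ equal $1/9$, so $\rho(X_1)=1/3$. The last row of
$X_2$ sums to $1/3+m^2/2$. Hence
\[
\rho(\Xi)^2=\rho(X_2X_1)\geq(X_2X_1)_{4,4}>m^2/18>1 .
\]
Let $Q$ be the residual projection of the line fit, which has rank two. The
leave-one-out formula gives $\xi^2_{s,l}=(Q_{s,l}/Q_{s,s})^2$. So $X_2$ is similar to
the matrix with zero diagonal and off-diagonal entries
$Q_{s,l}^2/(Q_{s,s}Q_{l,l})$. These are at most one, and they are not all equal to
one because $Q$ does not have rank one. By Perron--Frobenius, $\rho(X_2)<3$.

Choose $\kappa\in(\rho(X_2),3)$ and set $\alpha_s^1/\alpha_s^2=\kappa$ for all $s$.
Then $\rho(K^1)=\rho(X_2)/\kappa<1$ and $\rho(K^2)=\kappa/3<1$. Equilibria exist for
every $m$, although $\rho(\Xi)\to\infty$.
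\end{example}

\subsection{Bounded and Mixed Effort Spaces}

We now allow any combination of effort spaces, and drop the hypothesis
$\Gamma_s\geq\lo_s$. Let $U$ be the set of sources with unbounded effort. Let $K_U^b$
be the principal submatrix of $K^b$ on $U$; it depends only on the shares at sources
in $U$. Put $\rho_U^*=\inf_\alpha\max_b\rho(K_U^b(\alpha))$, where the empty matrix
has spectral radius zero.

\begin{theorem}
\label{thm:mixed}
Suppose that $\gamma_s^b>0$ for all $s$ and $b$. A GN equilibrium exists if and only
if $\rho_U^*<1$. Moreover, $\alpha\in\Delta$ is the share profile of a GN equilibrium
if and only if $\rho(K_U^b(\alpha))<1$ for every $b$.
\end{theorem}

Existence is therefore decided by the couplings among the unbounded sources alone.
The condition on $\alpha$ is open, so the slopes are never unique. For $U=\emptyset$,
existence is the subject of \cite[Theorem~2]{wdrs}. We obtain the stronger conclusion
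that every positive share profile occurs in some equilibrium.

\begin{proof}
Take an equilibrium and put $w_s^b=\lambda_s^ba_s^b$. For $s\in U$, (K2) gives
$w_s^b\geq\gamma_s^b>0$, so the shares on $U$ are positive. Dropping the terms with
$l\notin U$ from~\eqref{eq:res} yields $w_U^b\geq\gamma_U^b+K_U^bw_U^b$. By
Fact~\ref{fact:pf}, $\rho(K_U^b)<1$. This proves necessity in both statements.

Conversely, fix $\alpha\in\Delta$ with $\rho(K_U^b(\alpha))<1$ for all $b$. For each
$b$, iterate the continuous monotone map
\[
w\longmapsto\Big(\min\big\{\alpha_s^b\hi_s,\ \gamma_s^b+(K^bw)_s\big\}\Big)_{s\in\Sc}
\]
from $w=0$. The iterates increase, and are bounded outside $U$. On $U$, each step
satisfies $w_U^{\mathrm{new}}\leq g+K_U^bw_U$ for a fixed $g>0$, so the iterates are
at most $(I-K_U^b)^{-1}g$. They converge to a fixed point $w^b>0$. Set
\[
A_s=\max\Big\{\lo_s,\ \max_b\frac{w_s^b}{\alpha_s^b}\Big\}\in\mathcal{A}_s,\qquad
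a_s^b=\alpha_s^bA_s,\qquad \lambda_s^b=\frac{w_s^b}{a_s^b}\in(0,1].
\]
By~\eqref{eq:linear} we have $r\leq0$, which gives (K3). If $r_s^b<0$, then
$w_s^b=\alpha_s^b\hi_s$ and so $A_s=\hi_s$. This gives (K2).

If $A_s=\lo_s$, source $s$ exerts no effort, and we set all its expected payments to
zero. Otherwise $\lambda_s^b=1$ for some $b$, and we let that aggregator alone pay
$\mu_s(A_s)$. Then IR binds and (K1) holds, so Lemma~\ref{lem:kkt} applies.
\end{proof}

The one remaining hypothesis, positivity of the demands, excludes strong rivalry.
The next result, proved in the Appendix, shows that a comparably simple criterion
should not be expected without it.

\begin{proposition}
\label{prop:hard}
When demands may have any sign, it is NP-hard to decide from $(\gamma,\xi)$ whether
the game~\eqref{eq:opt} has a GN equilibrium. This holds even for $M=2$,
$\Ec_s=[0,\infty)$, $v_s(e)=\exp(-e)$ and $\xi^b_{s,l}\in\{0,1\}$.
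\end{proposition}

\subsection{Social Inefficiency}

As in~\cite{wdrs}, the social cost is $\mathcal{L}(e)=\sum_s(\Gamma_sv_s(e_s)+e_s)$.
Under the hypotheses of Theorem~\ref{thm:main} it is positive, and its unique
minimizer is $\hat e_s=\mu_s(\Gamma_s)$. The price of anarchy of an equilibrium with
efforts $e$ is $\mathcal{L}(e)/\mathcal{L}(\hat e)$.

\begin{corollary}
Suppose that the hypotheses of Theorem~\ref{thm:main} hold and that $\rho^*<1$.
\begin{enumerate}
\item Every GN equilibrium has $e\geq\hat e$.
\item The price of anarchy is unbounded over the GN equilibria of this one market.
\item Some GN equilibrium has $e=\hat e$ if and only if $X_b=0$ for all $b$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~1 follows from~\eqref{eq:lower}. Part~2 follows from $\mathcal{L}(e)\geq e_s$
and part~3 of Theorem~\ref{thm:main}. If $\xi^j_{l,s}>0$ for some $l\neq s$, then
$w_s^b(\alpha)>\gamma_s^b$ for $b\neq j$, so $A_s(\alpha)>\Gamma_s$ throughout
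$\Omega$. If every $X_b$ vanishes, the shares $\alpha_s^b=\gamma_s^b/\Gamma_s$ give
$A_s(\alpha)=\Gamma_s$.
\end{proof}

Part~3 is the efficiency criterion of \cite[Theorem~3]{wdrs}, whose original proof
relied on uniqueness of the slopes. The criterion survives on the full equilibrium
set. Part~2 shows that even a market which meets it has arbitrarily wasteful
equilibria.

\subsection{Existence for Linear Regression}

Suppose that $f(x)=\phi(x)^\top\vartheta$ for an unknown $\vartheta\in\R^d$, and that
the vectors $\phi_s=\phi(x_s)$ are non-zero and span $\R^d$. A \emph{basis} is a set
of $d$ sources whose vectors are independent. We say that the estimator of $b$ is
\emph{linear unbiased} if, for every $l$,
\[
\hat f^b_{-l}(x_l)=\sum_{s\neq l}u^b_{l,s}y_s
\quad\text{with}\quad\sum_{s\neq l}u^b_{l,s}\phi_s=\phi_l .
\]
Then $\xi^b_{l,s}=(u^b_{l,s})^2$. This class includes ordinary and weighted least
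squares, in the given model or in any larger one for which these fits are defined.
Different aggregators may use different estimators.

\begin{theorem}
\label{thm:regression}
The following statements are equivalent.
\begin{enumerate}
\item Some choice of linear unbiased estimators has $\rho^*<1$.
\item For every source $s$, the set $\Sc\setminus\{s\}$ contains $M$ pairwise
disjoint bases.
\item Some weighted least squares estimator, used by all aggregators, has
$\rho^*<1$.
\end{enumerate}
In particular, if effort is unbounded, demands are positive and $N\leq Md$, then no
choice of linear unbiased estimators admits a GN equilibrium. If every $d$ sources
form a basis, the three statements hold exactly when $N\geq Md+1$.
\end{theorem}

Although every reading is shared, equilibrium thus requires enough sources to give
each aggregator a separate identifying sample, with one source to spare. The proof
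shows that an aggregator's share at each source must exceed that source's leverage,
under a weighting which depends on the aggregator.

\begin{proof}
Let $\rk(T)$ be the dimension of the span of $\{\phi_s:s\in T\}$, and put
$\delta(T)=d-\rk(\Sc\setminus T)$. Applying Fact~\ref{fact:edmonds} to each set
$\Sc\setminus\{s\}$ shows that statement~2 is equivalent to
\begin{equation}
\label{eq:strength}
|T|>M\delta(T)\qquad\text{for every non-empty }T\subseteq\Sc .
\end{equation}
For weights $\omega>0$, let
$h_s(\omega)=\omega_s\phi_s^\top(\sum_l\omega_l\phi_l\phi_l^\top)^{-1}\phi_s$ be the
leverage of $s$. We use the three properties in Lemma~\ref{lem:lev} of the Appendix.

\emph{1 implies 2.} Take $\alpha\in\Omega$ and fix $b$. By Fact~\ref{fact:pf} there
is $z>0$ with $K^b(\alpha)^\top z<z$. Put $\omega_s=1/z_s$. For every $l$,
Lemma~\ref{lem:lev}(b) gives
\[
\alpha_l^b>\sum_{j\neq b}\alpha_l^j\sum_{s\neq l}(u^j_{l,s})^2
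\frac{\omega_l}{\omega_s}
\geq(1-\alpha_l^b)\,\frac{h_l(\omega)}{1-h_l(\omega)} .
\]
Hence $\alpha_l^b>h_l(\omega)$. By Lemma~\ref{lem:lev}(a),
$\sum_{l\in T}\alpha_l^b>\delta(T)$ for every non-empty $T$. The weights no longer
appear in this inequality, and summing it over $b$ gives~\eqref{eq:strength}.

\emph{2 implies 3.} By Lemma~\ref{lem:lev}(c), there are weights $\omega$ with
$h_l<1/M$ for all $l$. Let every aggregator use least squares with these weights.
Take equal shares and $z_s=1/\omega_s$. The equality case of
Lemma~\ref{lem:lev}(b) gives
\[
\big((K^b)^\top z\big)_l=(M-1)\frac{h_l}{1-h_l}\,z_l<z_l ,
\]
so $\rho^*<1$.

Clearly 3 implies 1. Statement~2 requires $N-1\geq Md$, and is equivalent to this
inequality when every $d$ sources form a basis. The non-existence claim now follows
from Theorem~\ref{thm:mixed} with $U=\Sc$.
\end{proof}

\section{Partial Data Sharing}
\label{sec:partial}

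Following~\cite{wdrs}, suppose now that source $s$ deals only with a fixed non-empty
set $\Bc_s\subseteq\Bc$, and let $\Sc_b=\{s:b\in\Bc_s\}$. Aggregator $b$ receives
data from, offers contracts to, and faces constraints for the sources in $\Sc_b$
only. The shares at $s$, the totals $A_s$ and $\Gamma_s$, and the maximum
in~\eqref{eq:formula} are taken over $\Bc_s$. The matrix $K^b$ and the vector $w^b$
are indexed by $\Sc_b$, and the sum in~\eqref{eq:K} runs over
$j\in(\Bc_s\cap\Bc_l)\setminus\{b\}$.

\begin{theorem}
With these definitions, and with $\gamma_s^b>0$ required only for $s\in\Sc_b$,
Theorems~\ref{thm:main} and~\ref{thm:mixed} hold with two changes. The dimension in
part~2 of Theorem~\ref{thm:main} is $\sum_s(|\Bc_s|-1)$, and part~3 applies to the
sources with $|\Bc_s|\geq2$.
\end{theorem}

\begin{proof}
Aggregator $b$ cannot affect the variances outside $\Sc_b$, so they enter $\Phi$ and
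$R_s$ as constants. For distinct $s,l\in\Sc_b$, the variance $t_s$ enters $R_l$ only
through the rivals that buy from both sources. Hence Lemma~\ref{lem:kkt}
and~\eqref{eq:linear} hold for the pairs with $s\in\Sc_b$, with the new $K^b$. Define
$\theta_s$ relative to any fixed member of $\Bc_s$, which gives $|\Bc_s|-1$
coordinates. The proofs of both theorems then apply with these index sets. In the
proof of part~3, two members of $\Bc_s$ take the place of aggregators $1$ and $M$,
and $K^b$ is constant along the path when $b\notin\Bc_s$.
\end{proof}

So under the hypotheses of Theorem~\ref{thm:main}, if equilibria exist, one source
with two customers already makes equilibrium effort unbounded.

\section{Closing Remarks}
\label{sec:end}

We have described all GN equilibria of the competitive data market and found exactly
when they exist. Competition leaves undetermined the quality of the data as well as
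the division of its cost. It also imposes a requirement on the regression design that
no choice of linear unbiased estimators can avoid. The additional equilibria arise
because an aggregator can set strong incentives while paying nothing in expectation.
Contracts that tie a buyer's share of the cost to its share of the incentive are
therefore a natural subject for further study.

\appendix

\subsection{Results from the Literature}

\begin{fact}[{\cite[Chapter~6]{berman}}]
\label{fact:pf}
Let $K$ be a non-negative square matrix and let $g>0$. The following are equivalent:
$\rho(K)<1$; some $z>0$ satisfies $Kz<z$; the equation $w=g+Kw$ has a non-negative
solution. In that case $(I-K)^{-1}=\sum_{k\geq0}K^k$.
\end{fact}

\begin{fact}[Kingman~\cite{kingman}]
\label{fact:kingman}
If each entry of a square matrix is a log-convex function of $\theta$ or is
identically zero, then the same holds for its spectral radius. In particular, the
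spectral radius is convex in $\theta$.
\end{fact}

\begin{fact}[Edmonds~\cite{edmonds}]
\label{fact:edmonds}
A finite family $E$ of vectors in $\R^d$ contains $M$ pairwise disjoint bases of
$\R^d$ if and only if $|T|\geq M(d-\rk(E\setminus T))$ for all $T\subseteq E$.
\end{fact}

\subsection{Leverages}

The following properties are known. Part~(b) is a form of the Gauss--Markov theorem,
and part~(c) is a variant of the scaling theorems in~\cite{barthe,forster}. We prove
them in the form needed.

\begin{lemma}
\label{lem:lev}
In the setting of Theorem~\ref{thm:regression}, the following hold.
\begin{itemize}
\item[(a)] For all $\omega>0$ and $T\subseteq\Sc$, we have
$\sum_{s\in T}h_s\geq\delta(T)$.
\item[(b)] If $\omega>0$ and $\sum_{s\neq l}u_s\phi_s=\phi_l$, then $h_l<1$ and
$\sum_{s\neq l}u_s^2\,\omega_l/\omega_s\geq h_l/(1-h_l)$. Equality holds for
leave-one-out least squares with weights $\omega$.
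\item[(c)] If~\eqref{eq:strength} holds, some $\omega>0$ has $h_s<1/M$ for all $s$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $G=\sum_s\omega_s\phi_s\phi_s^\top$ and
$H_{l,s}=\sqrt{\omega_l\omega_s}\,\phi_l^\top G^{-1}\phi_s$. Then $H$ is an
orthogonal projection of rank $d$, with diagonal $h>0$.

(a) The principal submatrix of $H$ on $\Sc\setminus T$ has rank $\rk(\Sc\setminus T)$
and eigenvalues in $[0,1]$. Its trace is at most its rank, while $\sum_sh_s=d$.

(b) Multiplying the hypothesis by $\omega_l\phi_l^\top G^{-1}$ gives
$h_l=\sum_{s\neq l}u_s\sqrt{\omega_l/\omega_s}\,H_{l,s}$. Since
$\sum_{s\neq l}H_{l,s}^2=h_l(1-h_l)$, the Cauchy--Schwarz inequality gives
\[
h_l^2\leq h_l(1-h_l)\sum_{s\neq l}u_s^2\,\omega_l/\omega_s ,
\]
and both inequalities follow. Leave-one-out weighted least squares is defined
whenever $h_l<1$. Its coefficients are
$u_s=\sqrt{\omega_s/\omega_l}\,H_{l,s}/(1-h_l)$, which give equality.

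(c) Let $\kappa=\max_{T\neq\emptyset}\delta(T)/|T|$, and choose $\kappa'$ with
$\kappa<\kappa'<1/M$. For $\nu\in\R^N_{\geq0}$, define
\[
F(\nu)=\log\det\Big(\sum_s\exp(-\nu_s)\phi_s\phi_s^\top\Big)+\kappa'\sum_s\nu_s .
\]
Build a basis $J$ greedily, scanning the sources in increasing order of $\nu_s$. For
$\tau\geq0$ and $T_\tau=\{s:\nu_s>\tau\}$, it satisfies
$|J\cap T_\tau|=\delta(T_\tau)\leq\kappa|T_\tau|$. Integrating over $\tau$ gives
$\sum_{s\in J}\nu_s\leq\kappa\sum_s\nu_s$.

Keeping only the terms in $J$ cannot increase the determinant, and there are finitely
many bases. Hence $F(\nu)\geq C+(\kappa'-\kappa)\sum_s\nu_s$ for a constant $C$, and
$F$ attains its minimum on the orthant. At a minimizer, with $\omega_s=\exp(-\nu_s)$,
we have $0\leq\partial F/\partial\nu_s=\kappa'-h_s(\omega)$ for every $s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

We reduce from the NP-complete problem \textsc{Set Splitting}
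\cite[problem SP4]{garey}: given non-empty subsets $C$ of a finite set $V$, color $V$
with two colors so that no given subset is monochromatic.

Write $b'$ for the aggregator other than $b$. Put $w_s^b=\lambda_s^ba_s^b$ and
$z_s^b=\lambda_s^ba_s^{b'}$, so that $w_s^1w_s^2=z_s^1z_s^2$. Say that $l$
\emph{feeds $s$ in channel $b$} if $\xi^{b'}_{l,s}=1$. All couplings not specified
below are zero. Condition (K2) reads
\[
w_s^b\geq\gamma_s^b+\sum_{l\text{ feeds }s\text{ in channel }b}z_l^b .
\]
Condition (K3) demands equality unless $a_s^b=0$ or $A_s=1$. We use three kinds of
sources.
\begin{itemize}
\item Each \emph{element} $i\in V$ is a source with $\gamma_i^1=\gamma_i^2=1$.
\item A \emph{test} $(b,C,k)$, with $k\geq1/2$, is a source with $\gamma^b=-k$ and
$\gamma^{b'}=2k$, fed in channel $b$ by the elements of $C$. It \emph{fires} if its
excess $\sum_{i\in C}z_i^b-k$ is positive.
\item A \emph{trap} for a pair of tests $(\pi_1,\pi_2)$ consists of two sources $g$
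and $\bar g$ with zero demands. They feed each other in both channels, and $\pi_b$
feeds $g$ in channel $b$, for $b=1,2$.
\end{itemize}
All these demands have the form $\beta^b-\beta^{b'}/2$ with $\beta\geq0$. For each
element $i$, include the tests $(1,\{i\},1/2)$ and $(2,\{i\},1/2)$ and a trap for this
pair. For each given subset $C$ and each $b$, include the test $(b,C,2|C|-1)$ and a
trap for this test paired with itself. The construction has polynomial size.

Suppose that an equilibrium exists. A firing test has $w^1w^2>0$, and hence
$z^1,z^2>0$. If both tests of a trap fired, we would have
\[
w_g^1w_g^2>z_{\bar g}^1z_{\bar g}^2=w_{\bar g}^1w_{\bar g}^2\geq z_g^1z_g^2
=w_g^1w_g^2 ,
\]
which is impossible. So each element has $\min_bz_i^b\leq1/2$. Since
$z_i^1z_i^2\geq1$, exactly one $b$ has $z_i^b\geq2$, and we give $i$ that color. A
subset $C$ entirely of color $b$ would fire the test $(b,C,2|C|-1)$, which its trap
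forbids. The coloring is therefore valid.

Conversely, take a valid coloring. At an element of color $b$, set $a^b=\lambda^b=1$,
$a^{b'}=2$ and $\lambda^{b'}=1/2$. Then $z^b=2$ and $z^{b'}=1/2$. For a given subset
$C$, the sum in either channel is at most $2|C|-3/2$. Thus every trap has a test that
does not fire.

At a test $(b,C,k)$, set $a^{b'}=2k$ and $\lambda^{b'}=1$. If it fires, let $a^b$ be
its excess and $\lambda^b=1$. Otherwise let $a^b=\lambda^b=0$, so that $z^1=z^2=0$
there. For each trap, choose $b$ so that $\pi_{b'}$ does not fire. At both of its
sources set $a^{b'}=\lambda^{b'}=0$ and $\lambda^b=1$, so that again $z^1=z^2=0$. Put
$a_g^b=\max\{1,z_{\pi_b}^b\}$ and $a_{\bar g}^b=1$.

Every residual is now non-negative, and is positive only where $a_s^b=0$ or $A_s=1$.
Every source has $A_s\geq1=\lo_s$ and an aggregator with $\lambda_s^b=1$. Letting that
aggregator alone pay $\log A_s$ gives an equilibrium, by Lemma~\ref{lem:kkt}.
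\hfill$\square$

\end{document}
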